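# A DUAL FEASIBLE ALGORITHM FOR THE LINEAR ASSIGNMENT PROBLEM WITH AN ALMOST LINEAR EXPECTED NUMBER OF CAPPED PIVOTS

Claude

*Autonomous unpublished manuscript*

Abstract. – *We give a randomized dual feasible algorithm for the n by n assignment problem with arbitrary real costs. After the initial tree is built, it sees the costs only through pivots. Each pivot selects an edge of least reduced cost leaving a node set and shifts the dual variables of that set. If the set may be chosen freely and the shift may be stopped early (a capped pivot), the expected number of pivots is $n^{1+o(1)}$ on every instance. Under the same rules, a deterministic algorithm which finds an optimal assignment and its cost needs $(n-1)(n-2)/2$ pivots in the worst case, exactly the bound of Akgül and Ekin. Computation between pivots is not counted.*

Keywords : Assignment; dual methods; pivoting; strongly feasible trees; randomization; lower bounds.

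Résumé. – *Nous donnons un algorithme dual probabiliste pour le problème d'affectation à coûts réels. Si un pivot peut déplacer un ensemble quelconque de sommets et si son pas peut être tronqué, $n^{1+o(1)}$ pivots suffisent en moyenne. Tout algorithme déterministe qui trouve une affectation optimale et son coût en exige $(n-1)(n-2)/2$ dans le pire cas. Après l'arbre initial, les coûts ne sont connus que par les pivots, et les calculs intermédiaires ne sont pas comptés.*

Mots clés : Affectation; méthodes duales; pivotage; arbres fortement réalisables; algorithmes probabilistes; bornes inférieures.

The signature method of Balinski [2] and the forest algorithm of Akgül and Ekin [1] solve the assignment problem in at most $(n-1)(n-2)/2$ pivots, whatever the costs. We know of no published subquadratic bound which is independent of the costs. Borgwardt, Finhold and Hemmecke [5] joined any two vertices of the dual polyhedron by $O(n)$ shifts of node sets, but their walk must know its destination. The closest work is that of Blikstad *et al.* [4], who obtained nearly linear query and communication bounds for bipartite matching by cutting planes. Their weighted bounds are nearly linear for polynomially bounded integer costs. The oracle bounds of Dadush, Végh and Zambelli [9] for general linear programs depend on a condition number.

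Here, we reduce the expected number of pivots to $n\exp(O(\sqrt{\log n\log\log n}))$ for arbitrary real costs. Our pivot is the link step of [1], except that any node set may be shifted and the step may be capped. We also prove that these two freedoms do not save a deterministic algorithm a single pivot in the worst case, so randomization is essential. The improvement concerns the pivot bound of [1]. We do not improve its running time.

We borrow inscribed ellipsoids from Tarasov, Khachiyan and Erlikh [11] and the sampling of constraints from Clarkson [7]. Updating on dyadic intervals is familiar from interior point methods [6], and our analysis of it follows the Rademacher–Menshov chaining argument. We also use the edge estimator of Beame *et al.* [3] and the passage from counting to sampling of Jerrum, Valiant and Vazirani [10].

## 1. PRELIMINARIES

The assignment problem (AP) has sources $U$, sinks $V$, $|U|=|V|=n$, nodes $N=U\cup V$ and edges $E=U\times V$. For $e=(i,j)$ with cost $c_e$, write
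$$a_ey=y_j-y_i,\qquad w_e(y)=c_e-a_ey .$$
The vector $y$ is dual feasible if all reduced costs $w_e(y)$ are nonnegative. The set of edges directed from $X$ to $Y$ is $\delta(X,Y)$. A **rectangle** is a set $A\times B$ with $A\subseteq U$, $B\subseteq V$.

Fix a sink $r$. Vectors on $N$ are taken up to an additive constant, and are identified with $\mathbb R^d$, $d=2n-1$, by setting $y_r=0$. The indicator of $U$ satisfies $a_e\mathbf 1_U=-1$. The vectors $a_e$ of a spanning tree have determinant $\pm1$, and every other $a_g$ is a signed sum of some of them.

For $X\subseteq N$ and $0\le\ell\le\infty$, the **capped pivot** $(X,\ell)$ is

**begin**
  $e\leftarrow\arg\min\{w_e(y):e\in\delta(X,N\setminus X)\}$
  $\varepsilon\leftarrow\min\{w_e(y),\ell\}$
  $y_v\leftarrow y_v-\varepsilon\quad\forall v\in X$
**end**

Ties are broken by a fixed order. If the cut is empty, $\ell$ must be finite and $\varepsilon=\ell$. A pivot preserves dual feasibility, and reports $e$ and $c_e$.

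An algorithm starts from the Balinski tree: one source is joined to all sinks, which fixes $y$ on $V$, and every other source is attached by an edge of least reduced cost. It knows this tree and its costs, and learns more only from pivots. All other computation is exact and free of charge.

A spanning tree is **strongly feasible** (an SFT) if its flow is nonnegative, and positive on every edge directed towards $r$. A dual feasible SFT is optimal. We use the usual perturbation [8]:
$$\beta_v=1-2n\quad(v\in U),\qquad \beta_v=1+2n\quad(v\in V\setminus\{r\}).$$

LEMMA 1: *A set $H\subseteq E$ contains an SFT if and only if $\beta$ is a nonnegative combination of the $a_e$, $e\in H$. In that case:*

(i) *$\max\{\beta y:w_e(y)\ge0,\ e\in H\}$ has a unique solution $y^H$. Its reduced costs vanish on an SFT $T^H\subseteq H$, and $\beta=\sum_{e\in T^H}x_ea_e$ with all $x_e\ge1$.*

(ii) *Let $y^*=y^E$, $\bar c_e=w_e(y^*)$ and $\omega=-\min_{e\in E}w_e(y^H)$. Then $0\le\beta(y^H-y^*)\le2n^2\omega$, and $|w_e(y^H)-\bar c_e|\le3n^2\omega$ for all $e\in E$.*

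*Proof:* Let $x^0$ be the integral AP flow of a spanning tree. Suppose $m$ nodes lie below the tree edge $e$, so that $1\le m<2n$. The coefficient of $a_e$ in $\beta$ is $2nx^0_e-m$ if $e$ points towards $r$, and $2nx^0_e+m$ otherwise. These are nonzero integers, and all are positive exactly for an SFT. The first claim and (i) follow by linear programming duality.

The vector $y=y^H+\omega\mathbf 1_U$ is dual feasible, so
$$\beta y^H-2n^2\omega\le\beta y\le\beta y^*\le\beta y^H .$$
Hence $\sum_{e\in T^E}|a_e(y-y^*)|\le\beta(y^*-y)\le2n^2\omega$, which gives (ii). □

From now on $n$ exceeds an absolute constant, and logarithms are binary. Put
$$\Lambda=2^{\sqrt{\log n\log\log n}},\qquad \kappa=\lceil20\log n/\log\Lambda\rceil,\qquad k=\lceil15\log n\rceil,\qquad M=n^3 .$$
For large $n$, $\Lambda$ exceeds any fixed power of $k$, and $n$ exceeds any fixed power of $\Lambda$. Moreover $2\le\kappa\le k$, $k^\kappa=\Lambda^{O(1)}$ and $(2/\Lambda)^\kappa\le n^{-19}$.

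Each edge will have a **factor** $\eta_e\in[1,\Lambda]$. A **point** is a pair $p=(z,L)$, where $z\in\mathbb R^d$ and $L$ is lower triangular with positive diagonal. At **time** $t\ge0$, put
$$s_e=tc_e-a_ez,\qquad \nu_e=\|La_e\|,\qquad h_e=s_e/\nu_e .$$
For $H$ containing an SFT, consider the convex program
$$P(H,t):\qquad\max\{f(p)=\beta z+\ln\det L:\ s_e\ge\eta_e\nu_e,\ e\in H\}.$$
It inscribes an ellipsoid with center $z$ in the scaled dual polyhedron, with safety factor $\eta_e$ at edge $e$. An edge is **active** if $h_e=\eta_e$. To compare $p$ with another point $p'$ at the same time, put
$$D_e=\frac{|a_e(z'-z)|+\|L'a_e-La_e\|}{\nu_e},\qquad \sigma_e=\frac{s'_e-\eta_e\nu'_e}{\eta_e\nu_e}.$$

LEMMA 2: *Let $p$ be optimal for $P(H,t)$. There are weights $\tau_e\in[0,1]$ on the active edges of $H$, with sum $d$ and with an SFT in their support, having the following property. For every point $p'$, the number*
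$$Z=f(p)-f(p')+2\sum\tau_e\max\{0,-\sigma_e\}$$
*satisfies*

(i) $\sum\tau_e\min\{D_e,D_e^2\}\le\Lambda^3Z$,

(ii) $D_e\le\Lambda^3Z+\sqrt{\Lambda^3Z}$ *for all $e\in E$.*

*Proof:* The program is strictly feasible, so it has Kuhn–Tucker multipliers $x_e\ge0$. Put $\tau_e=x_e\eta_e\nu_e$ and $\hat a_e=La_e/\nu_e$. Vary $z$, and replace $L$ by $CL$ with $C$ lower triangular and near $I$. This gives John's conditions
$$\beta=\sum x_ea_e,\qquad I=\sum\tau_e\hat a_e\hat a_e^T. \tag{1}$$
(The second is obtained on one triangle and extends by symmetry.) Together with Lemma 1, they give the first assertions.

Now let $C=L'L^{-1}$ and $\lambda_e=\|C\hat a_e\|=\nu'_e/\nu_e$. For an active edge, $a_e(z'-z)=\eta_e\nu_e(1-\lambda_e-\sigma_e)$. Therefore
$$Z=Q+\sum\tau_e|\sigma_e|,\qquad\text{where } Q=\sum\tau_e(\lambda_e-1)-\ln\det C .$$
Since $C$ is triangular with positive diagonal,
$$\ln\det C\le\operatorname{tr}C-d=\sum\tau_e(\hat a_e^TC\hat a_e-1).$$
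For $Y=(C^TC)^{1/4}$, Jensen's inequality gives $\hat a_e^TY\hat a_e\le\sqrt{\lambda_e}$, so also
$$\ln\det C\le2(\operatorname{tr}Y-d)\le2\sum\tau_e(\sqrt{\lambda_e}-1).$$
Thus the numbers $q_e=(\lambda_e-\hat a_e^TC\hat a_e)+(\sqrt{\lambda_e}-1)^2$, in which both terms are nonnegative, satisfy $\sum\tau_eq_e\le2Q$.

From $\|C\hat a_e-\hat a_e\|^2=(\lambda_e-1)^2+2(\lambda_e-\hat a_e^TC\hat a_e)$ we get
$$|\lambda_e-1|\le\|C\hat a_e-\hat a_e\|\le q_e+4\sqrt{q_e}.$$
For an active edge it follows that $D_e\le2\Lambda(q_e+4\sqrt{q_e}+|\sigma_e|)$. Hence $\min\{D_e,D_e^2\}\le100\Lambda^2(q_e+|\sigma_e|)$, and summing proves (i).

For $g\in E$, (1) gives $a_g/\nu_g=\sum\tau_e(\hat a_e^T\hat a_g)\,a_e/\nu_e$. Hence $D_g\le\sum\tau_e|\hat a_e^T\hat a_g|D_e$. The terms with $D_e\ge1$ total at most $\Lambda^3Z$. The others total at most $\sqrt{\Lambda^3Z}$, by Cauchy–Schwarz and (1). □

The **grid** of a list of nonnegative numbers consists of $0$ and the times $j/(M^2\alpha)$, where $\alpha>0$ is in the list and $j=1,\dots,M^4$.

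LEMMA 3: *$P(H,t)$ has a unique optimum $(z,L)$. Let $u=z-ty^H$ and $F_H(t)=\beta u+\ln\det L$. Then*

(i) *$F_H$ is nondecreasing, with values in $[-nk,0]$,*

(ii) *$|a_eu|\le M$ and $1/M\le\nu_e\le M$ for all $e\in E$,*

(iii) *$F_H(t)-F_H(t')\le2n^2/M^2$ if no point of the grid of $(w_e(y^H))_{e\in H}$ lies strictly between $t'$ and $t$.*

*Proof:* In terms of $u$, the constraints read $a_eu+\eta_e\nu_e\le t\,w_e(y^H)$, so they weaken as $t$ grows. The choice $u=\mathbf 1_U/n$, $L=I/(2n\Lambda)$ is feasible and has value at least $-nk$.

At any feasible point, $s_e=-a_eu\ge\nu_e$ on $T^H$. By Lemma 1 and Hadamard's inequality,
$$\beta u+\ln\det L\le\sum_{e\in T^H}(\ln s_e-s_e)\le-\tfrac12\sum_{e\in T^H}s_e .$$
So the feasible points of value at least $-nk$ form a compact set, on which $\sum_{T^H}s_e\le2nk$. This proves existence, (i), and the upper bounds in (ii).

Lemma 2(ii) gives uniqueness. Applied with the above choice as $p'$, it also gives $1/(2n\Lambda)\le(1+2\Lambda^3nk)\nu_e$, which completes (ii).

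For (iii), let $t'<t$. For $e\in H$, the optimum at $t$ satisfies
$$a_eu+\eta_e\nu_e\le\min\{t\,w_e(y^H),M^2\}\le t'w_e(y^H)+M^{-2}.$$
Hence $(u+M^{-2}\mathbf 1_U,L)$ is feasible at $t'$. □

Let $p(t)=(z(t),L(t))$ be the optimum of $P(E,t)$, with values $s_e(t)$, $\nu_e(t)$, $h_e(t)$, and let $F=F_E$. By convexity, $p(t)$ also solves $P(H,t)$ whenever $H$ contains all its active edges.

For $t'\le t$, the point $p'=(z(t')+(t-t')y^*,L(t'))$ is feasible for $P(E,t)$. Comparing $p(t)$ with it, we have
$$s'_e=s_e(t')+(t-t')\bar c_e\ge s_e(t'),\qquad Z=F(t)-F(t'). \tag{2}$$
We write $D_e(t',t)$ for $D_e$ in this comparison.

## 2. THE ALGORITHM

In our notation, the algorithm of [1] keeps a forest of edges of zero reduced cost, divided into parts $T_-$ and $T_+$. It repeats the pivot $(T_-,\infty)$, and the signature of the forest determines the next division.

We choose the pivots from a set $H$ of edges of known cost instead. Let the $\xi_e$ be independent and uniform on $(0,1]$, and put
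$$\eta_e=\min\{\Lambda,\ \xi_e^{-1/\kappa}\},\qquad\text{so that}\quad\Pr[\eta_e\ge x]=x^{-\kappa}\quad(1\le x\le\Lambda).$$
The algorithm follows the path $p(t)$, adding to $H$ the edges which come close to being active. The random factors make such edges rare. The difficulty is to find them using only cuts, without paying again for edges whose state has not changed. We first give two tools.

We keep a spanning tree $T$ of edges of known cost, initially the Balinski tree. Let $\hat y$ be the vector with zero reduced costs on $T$. Between operations, the current dual solution is $\hat y$ plus a multiple of $\mathbf 1_U$.

Given $y$ and an accuracy $\epsilon>0$, obtain $\tilde y$ by rounding $y-\hat y$ to multiples of $\epsilon/2$, upwards on $U$ and downwards on $V$. Then $0\le w_e(\tilde y)-w_e(y)\le\epsilon$ for all $e$. If $y=\hat y$, we also allow $\epsilon=0$ and take $\tilde y=\hat y$. A **query** finds an edge minimizing $w_e(\tilde y)$ in a given rectangle, together with its cost.

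LEMMA 4: *If $|a_e(y-\hat y)|\le n^{O(1)}\epsilon$ for all $e$, a query takes $O(k)$ capped pivots. Exchanging an edge of $T$ for an edge of known cost takes two.*

*Proof:* The pivot $(V,\ell)$ raises every reduced cost by $\ell$. Begin with such a pivot, with $\ell$ so large that all the following steps reach their caps.

Up to a constant, $\hat y-\tilde y$ is $\epsilon/2$ times a nonnegative integer vector with $O(k)$ binary digits. For each digit $j$, perform $(X_j,2^j\epsilon/2)$, where $X_j$ is the set of nodes at which that digit is 1. The reduced costs now differ from $w_e(\tilde y)$ by a constant. The pivot $(A\cup(V\setminus B),0)$ selects the required edge of $A\times B$, and the pivots $(N\setminus X_j,2^j\epsilon/2)$ undo the shifts.

An exchange changes $\hat y$ by a known amount on one node set, so one pivot after the first suffices. □

LEMMA 5: (i) *Given a vector $g$ and $\theta>0$, there is a family $\Psi(g,\theta)$ of $O(k)$ vectors $v$, each with $|a_ev|\le\min\{|a_eg|,2\theta\}$ for all $e$, such that every edge with $a_eg>0$ has $a_ev\ge\min\{a_eg,\theta\}$ for some $v$ in the family.*

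(ii) *Given a $d\times d$ matrix $C$ and $\rho>0$, there is a family $\mathcal R(C,\rho)$ of $O(k)$ rectangles whose union contains every edge with $\|Ca_e\|\ge\rho$, and only edges with $\|Ca_e\|\ge\rho/k$.*

*Proof:* (i) Cut the real line into cells of length $2\theta$, with a uniformly random offset. Give each endpoint the value $0$ or $2\theta$ by a fair coin, let $\psi$ interpolate linearly, and put $v_i=\psi(g_i)$. The upper bound always holds.

Let $e=(i,j)$ with $g_j>g_i$. With probability at least $1/32$, $g_i$ lies in the left half of its cell, the left end of this cell has value $0$, and all other ends of the cells of $g_i$ and $g_j$ have value $2\theta$. Then $a_ev\ge\min\{a_eg,\theta\}$. So $O(k)$ independent trials serve all edges with positive probability.

(ii) Let $g$ be $C^T$ times a standard normal vector, so that $a_eg$ is normal with standard deviation $\|Ca_e\|$. Draw $\psi$ as above with $\theta=\rho$, and form the two rectangles
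$$\{i\in U:\psi(g_i)\le x\}\times\{j\in V:\psi(g_j)\ge x+\rho/2\},\qquad x\in\{\rho/2,\rho\}.$$
An edge with $\|Ca_e\|\ge\rho$ lies in one of them with probability at least $\frac17\cdot\frac1{32}$. Every edge in them has $|a_eg|\ge\rho/2$. Except with probability $2n^2\exp(-k^2/8)$, all edges have $|a_eg|\le k\|Ca_e\|/2$. Again $O(k)$ trials suffice. □

Now, we describe the algorithm. It works in **stages**.

**begin**
  $t_0\leftarrow0$, $H\leftarrow\{e:h_e(0)\le8\eta_e\}$
  read the cost of each edge of $H$ by a query
  **for** $m=1,2,\dots$ **do** **center**; **advance**; **reveal**
**end**

The point $p(0)$ does not depend on the costs. The initial $H$ contains an SFT by Lemma 2.

**Center.** Let $\mu=\max_{e\in T}|w_e(y^H)|$. Query $E$ at $y^H$ with accuracy $\mu/M$. This gives a number $\tilde\omega\in[\omega-\mu/M,\omega]$, where $\omega$ is as in Lemma 1.

- If $\mu=\tilde\omega=0$, perform the pivot $(U,\infty)$ and stop with $T^H$ and $y^H$.
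- If $\tilde\omega<\mu/M$, exchange an edge of $T$ attaining $\mu$ for an edge of $T^H$ which reconnects the tree, and repeat **center**.
- Otherwise continue. Now $0<\tilde\omega\le\omega\le2\tilde\omega$ and $\mu\le M\tilde\omega$.

**Advance.** To **test** a time $t>t_{m-1}$, solve $P(H,t)$, obtaining $z$, $s_e$ and $\nu_e$. Observe that
$$s_e-\tfrac12s_e(t_{m-1})=(t-\tfrac12t_{m-1})\,w_e(y),\qquad\text{where } y=\frac{z-z(t_{m-1})/2}{t-t_{m-1}/2}.$$
So one query with accuracy $1/(tM^2)$ estimates the minimum of the left side over $E$, from above and within $M^{-2}$. The test passes if this estimate is at least $M^{-2}$ and $\nu_e\le2\nu_e(t_{m-1})$ for all $e\in E$.

Take the grid of the list formed by $\tilde\omega$ and the $w_e(y^H)$, $e\in H$. Keep its points in $(t_{m-1},M^2/\tilde\omega]$, and add $t_{m-1}$, which counts as passing. By bisection, find consecutive points $t_m<t^+$ such that $t_m$ passes and $t^+$ fails.

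**Reveal.** Let $m'$ be $m$ with its last binary digit 1 changed to 0. Put $t=t_m$, $t'=t_{m'}$ and
$$g=\frac{(t'/t)z(t)-z(t')}{1+1/k-t'/t},$$
so that
$$s_e(t')=(t'/t)\,s_e(t)+(1+1/k-t'/t)\,a_eg. \tag{3}$$
Take all integer powers of two $\rho,\theta$ with $1/(2M)\le\rho\le M$ and $\rho\le\theta\le64\Lambda\rho$. For each such choice and each $R_1\in\mathcal R(L(t),\rho)$, form the following pairs $(R,v)$.

**Type 1:** $R=R_1\cap R_2$ with $R_2\in\mathcal R(L(t)-L(t'),\rho/k)$, and $v=-\theta\mathbf 1_U$.

**Type 2:** $R=R_1$ and $v\in\Psi(g,\theta)$.

For each pair, round $y=(z(t)+v)/t$ with accuracy $1/(tM^2)$, and put
$$S=\{e\in R:w_e(\tilde y)<0\},\qquad q=\min\{1,(64\rho/\theta)^\kappa\}.$$
Thus
$$\{e\in R:s_e(t)<a_ev-M^{-2}\}\subseteq S\subseteq\{e\in R:s_e(t)<a_ev\}. \tag{4}$$
The **probe** $(S,q)$ adds to $H$ all edges $e\in S$ with $\xi_e\le q$. A stage has $O(k^4)$ probes. For the moment we regard a probe as a primitive operation; Lemma 7 implements it by queries.

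LEMMA 6: *The algorithm is well defined and stops with an optimal SFT. It has at most $2\Lambda^4nk+1$ stages, and the number of exchanges is at most the final size of $H$. Lemma 4 applies at every point used in a query or a probe.*

*Proof:* Let $K_m=8(1+2/k)^{-2j}$, where $j$ is the number of binary ones in $m$. For $m\le n^2$ we have $4\le K_m\le8$. We prove by induction that, after stage $m\ge1$, $F(t_m)\ge F(t_{m-1})+\Lambda^{-4}/2$ and
$$h_e(t_m)>K_m\eta_e\qquad\forall e\notin H. \tag{5}$$
Condition (5) holds for $m=0$. By Lemma 3(i), the increase of $F$ gives the bound on the stages, and in particular keeps $m$ below $n^2$.

Consider **advance**. If $t$ passes, the optimum of $P(H,t)$ has $h_e\ge h_e(t_{m-1})/4>\eta_e$ outside $H$, so it equals $p(t)$. Its slacks $s_e$ are then all positive, and Lemma 3(ii) gives $t\omega\le M$. The same holds for $t_{m-1}$. Hence $M^2/\tilde\omega$ exceeds $t_{m-1}$ and fails, and the bisection is possible.

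Suppose $F(t)-F(t_{m-1})\le\Lambda^{-4}$. By (2) and Lemma 2(ii), all $D_e(t_{m-1},t)$ are at most $1/5$. Therefore
$$\nu_e(t)\le\tfrac54\nu_e(t_{m-1}),\qquad s_e(t)\ge s_e(t_{m-1})-\tfrac15\nu_e(t)\ge\tfrac34s_e(t_{m-1}).$$
No edge outside $H$ is then active, so $p(t)$ solves $P(H,t)$. As $s_e(t_{m-1})\ge1/M$, the time $t$ passes. Consequently $F(t^+)>F(t_{m-1})+\Lambda^{-4}$.

On the other hand, $F(t)\le F_H(t)+t\beta(y^H-y^*)$ for all $t$, with equality at $t_m$. Since $t^+-t_m\le1/(M^2\tilde\omega)$, Lemmas 1(ii) and 3(iii) give $F(t^+)-F(t_m)\le6n^2/M^2$. This proves the increase of $F$.

Next consider **reveal**. Let $e\notin H$ have $h_e(t)\le K_m\eta_e$. We must show that some probe adds $e$. Choose $\rho\le\nu_e(t)<2\rho$ and $\theta/4<s_e(t)\le\theta/2$. This choice is among those used, $e$ lies in some $R_1$, and $\xi_e\le\eta_e^{-\kappa}\le q$. By (5) for $m'$, we have $h_e(t')>(1+2/k)^2h_e(t)$. This leaves two cases.

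- If $\nu_e(t)>(1+2/k)\nu_e(t')$, then $\|(L(t)-L(t'))a_e\|\ge\rho/k$. So $e$ lies in a rectangle of type 1, for which $a_ev=\theta\ge2s_e(t)$.
- If $s_e(t')>(1+2/k)s_e(t)$, then (3) gives $a_eg\ge(1+\frac1{2k})s_e(t)$. So a pair of type 2 has $e\in R$ and $a_ev\ge(1+\frac1{2k})s_e(t)$.

In both cases $e\in S$ by (4), because $s_e(t)\ge1/M$. This proves (5).

At an exchange $\omega\le2\mu/M$, so Lemma 1(ii) gives $|w_e(y^H)-\bar c_e|\le\mu/4$ for all $e$. The leaving edge thus has $\bar c_e$ above half of $\max_T\bar c$, and the entering edge has $\bar c_e$ below half of it. This maximum never increases, so an edge which has left never returns. Each edge of $H$ therefore enters at most once. When the algorithm stops, $\omega=0$ and $T^H$ is optimal.

Finally, $|a_e(y^H-\hat y)|\le2n\mu$ for all $e$, which suffices for **center**. With $H$ as at the start of the stage, the points of **advance** and **reveal** satisfy $|a_e(y-y^H)|\le3M^2/t$, and $\mu\le M\tilde\omega\le M^3/t$. □

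To implement the probes, we use the following result of Beame *et al.* [3]. Suppose a graph on $2n$ nodes is accessed by asking whether two disjoint node sets are joined by an edge. Then, for $0<\epsilon<1$, its number of edges can be estimated within a factor $1+\epsilon$, with probability at least $2/3$, using $(\epsilon^{-1}\log n)^{O(1)}$ questions.

For the edges of $S$ in a rectangle, such a question is answered by two queries. Taking medians, we can count these edges within a factor $1+1/k$, with $k^{O(1)}$ queries and error probability at most $n^{-20}$. For the analysis, define the **corrected run** as the run in which every inaccurate estimate is replaced by the true count.

LEMMA 7: *The probes can be implemented by queries so that, in the corrected run, the sequence of times, probes and sets $H$ has the same distribution as above. Given the past, a probe $(S,q)$ uses an expected $(1+q|S|)k^{O(1)}$ queries.*

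*Proof:* First we show how to draw a sample containing each edge of $S$ independently with probability $q$. Halve $U$ repeatedly, and then $V$. This gives a binary tree of rectangles, of depth at most $k$, whose leaves are the edges. If $q>1/2$, list $S$ by searching this tree, and toss coins.

Otherwise, attach to each rectangle one estimate of its number of edges in $S$, computed when first needed. Let $\tilde n$ be the estimate at the root. If $\tilde n=0$, the sample is empty. A *descent* goes from the root to a leaf, choosing children in proportion to their estimates. Given the estimates, it reaches $e\in S$ with a probability
$$P_e\ge(1+1/k)^{-2k}/|S|\ge1/(10\tilde n),$$
and $P_e$ is known on arrival. Keep $e$ with probability $1/(10\tilde nP_e)$. Make a Poisson number of descents, with mean $-10\tilde n\ln(1-q)=O(q|S|)$. Then each edge of $S$ is kept at least once with probability $q$, independently of the others.

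Next we postpone the choice of the $\xi_e$ for $e\notin H$. In the algorithm as first described, we claim that, given the history, these are independent and uniform on intervals $(b_e,1]$.

Initially, $H$ equals a given set exactly when the optimum of $P(H,0)$ has $h_e\le8\eta_e$ on $H$ and $h_e>8\eta_e$ outside $H$. This optimum depends only on the factors in $H$. So the conditions outside $H$ are separate lower bounds on the $\xi_e$, as claimed. A probe is determined by the history and the costs. It preserves the claim, replacing $b_e$ by $\max\{b_e,q\}$ for the edges of $S$ which stay outside $H$. In particular, $b_e$ can be computed once $c_e$ is known.

We therefore discard the $\xi_e$ outside the initial $H$. At a probe, draw the sample and read its costs. Accept a sampled edge $e\notin H$ with probability
$$\frac{\max\{0,q-b_e\}}{q(1-b_e)}\le1 .$$
If it is accepted, add it to $H$ and draw $\xi_e$ uniformly from $(b_e,q]$. This is exactly the conditional distribution of the outcome of the probe. □

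An inaccurate estimate may spoil a run, so we add a safeguard. If $n^2$ pivots have been made, or an instruction cannot be carried out, return to the initial dual solution and apply the algorithm of [1]. As in Lemma 4, the return takes at most $2n+2$ pivots, moving one node at a time.

## 3. AVERAGE BEHAVIOR

The costs are fixed and arbitrary. Expectations refer only to the random choices of the algorithm. For $t'\le t$, put
$$\pi_e(t)=h_e(t)^{-\kappa},\qquad \Delta_e(t',t)=\frac{|s_e(t')-s_e(t)|+\|L(t')a_e-L(t)a_e\|}{\nu_e(t)} .$$
Thus $\Delta_e$ is the relative change in the **state** $(s_e,La_e)$ of the edge. Since $s_e(t)\ge\nu_e(t)$,
$$|\ln h_e(t')-\ln h_e(t)|\le2\Delta_e(t',t)\qquad\text{if }\Delta_e(t',t)\le1/2. \tag{6}$$
We will see that a probe pays about $\pi_e$ for an edge, and only if its state has changed. To bound these payments, we first study the effect of raising one factor. When the weights $\tau_e$ are not unique, we take those of least norm.

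LEMMA 8: *Let $p'$ solve $P(E,t)$, and let $h'$ be its value of $h_e$. Raise the factor of $e$ to $\eta_e\le\Lambda$, and let $p$ be the new optimum. Let $0<\epsilon\le\Lambda^{-4}$.*

(i) *If $\eta_e\le(1+\epsilon)h'$, then $D_e\le\Lambda^2\sqrt\epsilon$.*

(ii) *If $\eta_e\ge(1+\epsilon)h'$, then $\tau_e\ge\epsilon\Lambda^{-4}$.*

*Proof:* If $\eta_e\le h'$, then $p=p'$. Otherwise let $\alpha=1-h'/\eta_e>0$. We have $f(p)\le f(p')$, and $p'$ violates only the constraint of $e$. Hence $Z\le2\tau_e|\sigma_e|$. Also $|\sigma_e|=\alpha\nu'_e/\nu_e$, so
$$\alpha(1-D_e)\le|\sigma_e|\le\alpha(1+D_e).$$

In case (i), $Z\le2\epsilon(1+D_e)$. Lemma 2(ii) first excludes $D_e\ge1$, and then gives $D_e\le4\sqrt{\Lambda^3\epsilon}\le\Lambda^2\sqrt\epsilon$.

In case (ii), $\tau_e>0$, for otherwise $Z=0$ and $p=p'$. So $e$ is active at $p$, which implies $|\sigma_e|\le D_e$. It follows that $D_e\ge\alpha/2\ge\epsilon/4$ and $Z\le2\tau_eD_e$. We may assume $\tau_e\le\Lambda^{-4}$. Lemma 2(ii) then gives $D_e\le8\Lambda^3\tau_e$, and the claim follows. □

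LEMMA 9: (i) *Fix $t'\le t$ and a constant $j\ge1$, and put $\gamma=\Lambda^{-j}$, $\epsilon=\gamma^2\Lambda^{-5}$. Let $A$ be the set of edges with $\Delta_e(t',t)\ge\gamma$ and $h_e(t')\ge(1-\epsilon)h_e(t)$. Then*
$$\mathbb E\sum_{e\in A}\pi_e(t)\le\Lambda^{O(1)}\,\mathbb E[F(t)-F(t')]+n^{-17}.$$

(ii) *Both $\sum_e\pi_e(0)$ and the initial size of $H$ have expectation at most $n\Lambda^{O(1)}$.*

*Proof:* (i) Let $B$ be the set of edges with $\tau_e\ge\epsilon\Lambda^{-4}$ at time $t$ and $\Delta_e(t',t)\ge\gamma/2$. An edge of $B$ is active at $t$, and $\eta_e\nu_e(t')\le s_e(t')\le s'_e$ by (2). Both outer terms are within $\Lambda D_e(t',t)\nu_e(t)$ of $s_e(t)$. Hence $\Delta_e(t',t)\le2\Lambda D_e(t',t)$. By Lemma 2(i), for every choice of the factors,
$$|B|\le\Lambda^{O(1)}(F(t)-F(t')). \tag{7}$$

Now fix all factors except that of $e$. Suppose some value of $\eta_e$ gives $e\in A$ with $h=h_e(t)\le\Lambda/2$. Raise $\eta_e$ to any value in $[(1+\epsilon)h,(1+2\epsilon)h]$. This interval has probability at least $\epsilon h^{-\kappa}$.

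By Lemma 8(ii), the new weight of $e$ at time $t$ is at least $\epsilon\Lambda^{-4}$. Lemma 8(i), with $4\epsilon$ in place of $\epsilon$, applies at both times. At each of them, the state of $e$ moves by at most $\gamma/10$ times the new value of $\nu_e$. If the new $\Delta_e$ were below $\gamma/2$, the old one would be below $(0.5+0.1+0.11)\gamma/0.9<\gamma$. So $e\in B$ after the raise.

Since $h>\Lambda/2$ implies $h^{-\kappa}\le n^{-19}$, we obtain, for every value of $\eta_e$,
$$\pi_e(t)\,\mathbf 1[e\in A]\le\epsilon^{-1}\Pr[e\in B\mid\text{other factors}]+n^{-19}.$$
Take expectations, sum over $e$ and use (7).

(ii) Take $\epsilon=\Lambda^{-4}$. The same raise at time $0$ shows that, for every value of $\eta_e$,
$$\pi_e(0)\le\bar\pi_e:=\Lambda^4\Pr[\tau_e\ge\Lambda^{-8}\mid\text{other factors}]+n^{-19}.$$
As the weights sum to $d$, we get $\mathbb E\sum\bar\pi_e\le n\Lambda^{O(1)}$.

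Let $h$ be the value of $h_e(0)$ when $\eta_e=1$. The optimum is the same for all $\eta_e\le h$. So $e$ belongs to the initial $H$ only if $\eta_e\ge h/8$, which has conditional probability at most $8^\kappa\bar\pi_e$. □

The times of the algorithm depend on the factors, so we need a bound valid for all choices of times. Let $J_e$ be the supremum of $\sum\pi_e(t)$ over all families of at most $n^2$ intervals $[t',t]$ which have disjoint interiors and satisfy $\Delta_e(t',t)\ge\Lambda^{-2}$.

LEMMA 10: $\mathbb E\sum_eJ_e\le n\Lambda^{O(1)}$.

*Proof:* The grid of $(\bar c_e)_{e\in E}$ does not depend on the factors. Extend it to $2^k+1$ points, numbered in order from $0$. An interval is *dyadic* if its ends have numbers $(i-1)2^l$ and $i2^l$; its level is $l$. Every interval between grid points splits into at most $2k$ dyadic ones.

Put $\gamma=\Lambda^{-3}$, $\epsilon=\Lambda^{-11}$ and $\gamma_1=\Lambda^{-12}$. For an edge $e$, give the dyadic interval $[t',t]$ the mass $\pi_e(t)$, and call it

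- *bad* if $\Delta_e(t',t)\ge\gamma$,
- *rising* if $h_e(t')<(1-\epsilon)h_e(t)$,
- *falling* if $h_e(t')>\exp(2\gamma_1)h_e(t)$.

Lemma 9(i) with $\gamma$ covers the bad intervals which are not rising. By (6), the same lemma with $\gamma_1$ covers the falling intervals. On each level the increments of $F$ total at most $nk$, and there are at most $4n^{15}$ dyadic intervals in all. So these two classes have expected mass at most $n\Lambda^{O(1)}$, summed over all edges.

Next, fix an edge and a level. Let $[t'_1,t_1],[t'_2,t_2],\dots$ be its rising intervals in order, and put $t_0=0$. (This numbering is local to the proof.) Split $[t_{i-1},t'_i]$ into at most $2k$ dyadic intervals, and let $\Phi_i$ be the mass of the falling ones. Across each of the others, $\pi_e$ grows by a factor of at most $\exp(2\gamma_1\kappa)$. Hence
$$\pi_e(t_i)\le\exp(-\epsilon\kappa+4k\gamma_1\kappa)\,(\pi_e(t_{i-1})+\Phi_i)\le\exp(-\epsilon/2)\,(\pi_e(t_{i-1})+\Phi_i).$$
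Summing gives $\sum_{i\ge1}\pi_e(t_i)\le(2/\epsilon)(\pi_e(0)+\sum\Phi_i)$. By Lemma 9(ii), the rising intervals also have expected total mass at most $n\Lambda^{O(1)}$. The same therefore holds for all bad intervals.

Finally, take an interval $[t',t]$ from a family in the definition of $J_e$. Intervals with $h_e(t)>\Lambda$ contribute at most $n^{-18}$ in all, so assume $h_e(t)\le\Lambda$. Then $t\bar c_e\le(\Lambda+1)M<M^2$. Round both ends down to the grid. If $\hat t$ is the rounding of $t$, then Lemmas 2(ii) and 3 give
$$\Delta_e(\hat t,t)\le D_e(\hat t,t)+(t-\hat t)\bar c_e/\nu_e(t)\le\gamma ,$$
and likewise for $t'$.

Split the rounded interval into at most $2k$ dyadic ones. If none were bad, $\nu_e$ would be within a factor 2 of $\nu_e(t)$ at all the points involved. We would then have $\Delta_e(t',t)\le2(2k+2)\gamma<\Lambda^{-2}$, a contradiction. By (6), the last bad piece has mass at least $\pi_e(t)/2$. Different intervals of the family give different pieces. Thus $J_e$ is at most $n^{-18}$ plus twice the mass of the bad intervals of $e$. □

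We can now count the pivots.

THEOREM 1: *For arbitrary real costs, the algorithm maintains dual feasibility and terminates with an optimal SFT. With computation between pivots not counted, it uses an expected*
$$n\exp\big(O(\sqrt{\log n\log\log n})\big)=n^{1+o(1)}$$
*capped pivots, and never more than $2n^2$.*

*Proof:* For bounded $n$ we use [1]. Otherwise, consider a probe $(S,q)$ of stage $m$ and an edge $e\in S$. By (4) and Lemma 5, $s_e(t)<2\theta$ and $\nu_e(t)\ge\rho/k$. Hence
$$q\le(128k)^\kappa\pi_e(t)=\Lambda^{O(1)}\pi_e(t).$$
Moreover $\Delta_e(t',t)\ge\Lambda^{-2}$, for the following reasons.

- For type 1, $\|(L(t)-L(t'))a_e\|\ge\rho/k^2$, while $\nu_e(t)\le s_e(t)<\theta\le64\Lambda\rho$.
- For type 2, $s_e(t)<|a_eg|$. For either sign of $a_eg$, (3) gives $|s_e(t')-s_e(t)|\ge s_e(t)/k\ge\nu_e(t)/k$.

The intervals $[t_{m'},t_m]$ with a given value of $m-m'$ have disjoint interiors, and there are at most $k$ such values. Therefore
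$$\sum_{\text{probes}}q|S|\le\Lambda^{O(1)}\sum_eJ_e .$$
By Lemmas 6, 7 and 10, the probes of the corrected run use an expected $n\Lambda^{O(1)}$ queries. By Lemma 9(ii), so does the initialization.

Every edge of $H$ is read by one of these queries, so the same bound holds for the final size of $H$, and hence for the exchanges. **Center** makes one query per exchange and one per stage. **Advance** makes $O(k)$ queries per stage. By Lemma 4, the number $\mathcal N$ of pivots in the corrected run without the safeguard satisfies $\mathbb E\mathcal N\le n\Lambda^{O(1)}$.

There are at most $n^2$ probes, each with at most $2n^2$ estimates. So, except with probability $n^{-15}$, the actual run agrees with the corrected one until it stops or reaches $n^2$ pivots. The safeguard bounds every run by $2n^2$ pivots. The expected number is thus at most
$$\mathbb E\mathcal N+2n^2\big(\Pr[\mathcal N\ge n^2]+n^{-15}\big)\le3\,\mathbb E\mathcal N+1 .$$
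The output is always correct, since it comes either from [1] or from an exact check that $y^H$ is dual feasible. □

## 4. VARIATIONS

The graph need not be complete. If it has a perfect matching, the missing edges can be given a sufficiently large cost.

A cap can be viewed as an artificial edge. Add a new source and a new sink, joined only to each other. Before each pivot, reset the cost of their edge so that its reduced cost is $\ell$, and put the new source in $X$. We do not know whether Theorem 1 holds without caps or such an edge, nor whether the dual objective can be kept monotone.

The random choices, however, cannot be removed.

THEOREM 2: *Let a deterministic algorithm start from the Balinski tree, learn the costs only through capped pivots, and return an optimal assignment and its cost for all real cost vectors. Then on some instance it makes at least $(n-1)(n-2)/2$ pivots.*

*Proof:* Call a *selection* the operation of finding an edge which minimizes $w_e(y)$, for any $y$ and over any edge set, together with its cost. A pivot makes at most one selection, and the Balinski tree takes $2n-1$. So it suffices to force $n(n+1)/2$ selections.

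An adversary keeps the set $S$ of selected edges, whose costs are frozen, a set $W\supseteq E\setminus S$, and a vector $\varphi$. Let $c^\varphi$ have the frozen values on $S$, and $c^\varphi_e=a_e\varphi$ elsewhere. The invariants are:

(a) all cost vectors near $c^\varphi$ which agree with it on $S$ produce the answers given so far;

(b) the optimal assignments for $c^\varphi$ are exactly the perfect matchings in $W$, and each of them contains $W\cap S$.

Initially $S=\varnothing$, $W=E$ and $\varphi=0$. Both invariants survive small changes of $\varphi$, because the perfect matchings in $W$ use the same frozen edges and so keep equal costs.

Given the next selection, perturb $\varphi$ so that no unselected edge ties with any other edge. This only requires avoiding finitely many hyperplanes. Answer with the minimizing edge $e$. If $e\notin S$, add it to $S$ and freeze its cost slightly above $a_e\varphi$. In that case, also delete $e$ from $W$ unless it lies in every perfect matching of $W$. A small enough increase preserves (a) and (b).

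Suppose the algorithm stops. By (a) and (b), it returns a matching in $W$. All edges of this matching are in $S$, since otherwise a small change of one cost would falsify the reported value. By (b), it is then the only perfect matching in $W$. So for any two of its edges $(i,j)$ and $(i',j')$, one of $(i,j')$ and $(i',j)$ has been deleted from $W$, and hence selected. Therefore $|S|\ge n+\binom n2=n(n+1)/2$. □

Thus the pivot bound of Akgül and Ekin is exactly optimal among deterministic algorithms in this model.
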